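# UNIFORM INFERENCE FOR PENALIZED QUANTILE REGRESSION WITHOUT SPARSITY: ARBITRARY LINEAR FUNCTIONALS AND JITTERED RANK SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalized regression quantile is debiased by adding a score term multiplied by the sparsity function. This is justified when the coefficient vector is very sparse. Outside that regime a different multiplier is needed, and the known formulas for it use a second derivative that the check loss does not have. We show that the multiplier can be read off the regression rank scores: add a small Gaussian jitter to the response, fit once, and correlate the rank scores with the jitter. For Gaussian designs we prove that the resulting estimator has a Bahadur representation uniformly over quantile levels, and that it is asymptotically normal for every linear functional. The penalty is an arbitrary convex function, and the fit need not be sparse or consistent. We require only that its error is not too large relative to the jitter, together with two non-degeneracy conditions on observed quantities. For the $\ell_1$ penalty we verify these conditions for dense coefficient vectors and errors without moments, and we obtain uniform confidence bands. The proofs rest on a stability theorem for rank scores and on rotating the jitter against one direction of the design.

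**Keywords:** Debiasing; dense models; quantile process inference; regression rank scores; sparsity function.

## 1 Introduction

Penalized quantile regression is used when covariates are numerous and little is known about the error distribution. We study inference in the linear model

$$Y_i=\beta_0^*+X_i^T\beta^*+u_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta^*\in\mathbb R^p$ and $p$ may be much larger than $n$. The goal is a confidence interval for $a^T\beta^*$ at each quantile level $\tau$, and a band that holds over a range of levels.

Bradic and Kolar (2017) built such a theory from three objects. The first is a debiased $\ell_1$-penalized regression quantile. The second is the dual solution, which extends the regression rank scores of Gutenbrunner and Jurečková (1992). The third is a rank statistic that estimates the sparsity function $\varsigma(\tau)=1/f(F^{-1}(\tau))$, where $f$ and $F$ are the density and distribution function of the errors. Their remainder vanishes when the number $s$ of non-zero coefficients is below $n^{1/4}$, up to logarithms, and it grows with $\|a\|_1$. The procedures of Belloni et al. (2019), Giessing and Wang (2023) and Sun and Xia (2025) allow heterogeneous errors, but need $s=o(\sqrt n)$ or more.

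Without sparsity, $\varsigma(\tau)$ is the wrong multiplier. Suppose, for example, that the design is Gaussian and the penalty sets all slopes to zero. By Stein's lemma, the multiplier that removes the bias is then the sparsity function of $Y_i$, and not that of $u_i$.

For the square loss, the correct multiplier is a degrees-of-freedom adjustment (Javanmard and Montanari, 2014; Bellec and Zhang, 2023; Celentano et al., 2023). The closest result to ours is that of Bellec et al. (2022), who treat robust losses under Gaussian designs. They assume a loss with Lipschitz derivative, a strongly convex penalty and bounded $p/n$, and they obtain normality for most coordinates. Their multiplier involves the trace of the derivative of the scores with respect to the response. For $\ell_1$-penalized quantile regression the scores are piecewise constant, so this derivative is zero almost everywhere.

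Results for non-differentiable losses in this regime concern the risk (Thrampoulidis et al., 2018), the empirical law of the dual variables (Gibbs et al., 2025), and risk estimation along primal–dual iterations (Tan and Bellec, 2026). Tests without sparsity can be obtained by imposing the null hypothesis (Zhu and Bradic, 2018; Candès et al., 2018). When based on a penalized fit, they need a new fit for each loading and each hypothesized value.

We show that the program of Bradic and Kolar can be completed without sparsity, from one fit per quantile level. Add $\sigma\xi$ to the response, where $\xi\sim N(0,I_n)$, and let $\widehat\psi(\tau)$ be the centered rank scores. Our multiplier is

$$\widehat\varsigma(\tau)=\frac{n\sigma}{\xi^T\widehat\psi(\tau)}.$$

With it, the debiased estimator is asymptotically normal for every deterministic loading $a$. This holds for any convex penalty, any covariance matrix and any error vector, subject to three conditions on the fit. Neither smoothness, strong convexity nor a bound on $p/n$ is needed. When the fit is accurate, $\widehat\varsigma$ converges to $\varsigma$ and we recover the classical intervals.

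Several ingredients are borrowed. Jittering was used in quantile regression by Machado and Santos Silva (2005), to handle counts. Estimating a divergence by correlation with added noise rests on Stein (1981) and appears in Ramani et al. (2008). Splitting the design along $\Sigma^{-1}a$ follows Zhu and Bradic (2018) and Bellec and Zhang (2023). Rotating a pair of Gaussian vectors is the Maurey–Pisier device (Pisier, 1986). Gordon's inequality was used to prove stability of the Lasso by Miolane and Montanari (2021). To our knowledge, the pivot (2.4), its analysis in Lemma 3, and the stability of rank scores under an arbitrary penalty are new.

### 1.1 Organization of the Paper

Section 2 defines the estimator and gives a finite sample bound. Section 3 contains the main theorem. Section 4 studies $\widehat\varsigma$ and verifies our conditions for the $\ell_1$ penalty. Section 5 constructs intervals and bands, and Section 6 discusses limitations. All proofs are in Section 7.

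### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The check function is $\rho_\tau(x)=x(\tau-\mathbb I\{x<0\})$. Fix $\tau_*\in(0,1/2)$ and put $\mathcal T=[\tau_*,1-\tau_*]$. Let $\mathcal T_n$ consist of $n+p$ equally spaced points of $\mathcal T$, including its endpoints. The *cell* of a grid point is the set of levels nearest to it. The letters $c,C$ denote positive constants whose values may change. "With high probability" means with probability tending to one.

## 2 Preliminaries: the jittered de-biased estimator

Throughout, $p\ge2$ and the rows of the design matrix $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ invertible. Outside Section 4, $u$ is an arbitrary deterministic vector. Random errors independent of the design are covered by conditioning on them.

Fix $\sigma>0$ and a deterministic convex function $R:\mathbb R^p\to\mathbb R$. Draw $\xi\sim N(0,I_n)$ independently of the data, and let

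$$(\widehat\beta_0(\tau),\widehat\beta(\tau))\in\arg\min_{b_0,b}\ \sum_{i=1}^n\rho_\tau(Y_i+\sigma\xi_i-b_0-X_i^Tb)+R(b).\tag{2.1}$$

Denote the residuals by $\widehat u_i(\tau)$. The optimality conditions provide a vector $\widehat\psi(\tau)$ with

$$\widehat\psi_i(\tau)\in\partial\rho_\tau(\widehat u_i(\tau)),\qquad \mathbf 1^T\widehat\psi(\tau)=0,\qquad X^T\widehat\psi(\tau)\in\partial R(\widehat\beta(\tau)).\tag{2.2}$$

The entries of $\widehat\psi(\tau)+(1-\tau)\mathbf 1\in[0,1]^n$ are the penalized regression rank scores. We assume that (2.1) has a solution, and any measurable choice of primal and dual solutions may be used. Define

$$\widehat\varsigma(\tau)=\frac{n\sigma}{\xi^T\widehat\psi(\tau)},\qquad \check\beta(\tau)=\widehat\beta(\tau)+n^{-1}\widehat\varsigma(\tau)\,\Sigma^{-1}X^T\widehat\psi(\tau).\tag{2.3}$$

Let $a$ be a deterministic loading, normalized so that $a^T\Sigma^{-1}a=1$. Put

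$$z=X\Sigma^{-1}a\sim N(0,I_n),\qquad \widehat t(\tau)=a^T(\widehat\beta(\tau)-\beta^*)/\sigma .$$

Substitution into (2.3) gives the identity

$$\frac{n\,a^T(\check\beta(\tau)-\beta^*)}{\widehat\varsigma(\tau)}=\widehat\psi(\tau)^T\big(z+\widehat t(\tau)\xi\big).\tag{2.4}$$

This identity motivates the construction. The vectors $\xi$ and $z$ enter the residuals through $\xi-\widehat tz$, and for fixed $t$ the vector $z+t\xi$ is independent of $\xi-tz$. The difficulty is that $\widehat t$ is random and that the scores are discontinuous in the data. Our first result controls this dependence up to a logarithm. It uses only the bound

$$\|\Sigma^{1/2}(\widehat\beta(\tau)-\beta^*)\|\le K\sigma,\qquad |\widehat\beta_0(\tau)-\beta_0^*|\le K\sigma.\tag{2.5}$$

**Proposition 2.1.** *There is an absolute constant $C$ such that the following holds for every $K\ge1$. With probability at least $1-3e^{-n/2}-(n+p)^{-2}$, at every $\tau\in(0,1)$ for which (2.5) holds,*

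$$\big|\widehat\psi(\tau)^T(z+\widehat t(\tau)\xi)\big|\le C\sqrt{(1+\widehat t(\tau)^2)\,n\log\{K(n+p)\}}.$$

## 3 Uniform Bahadur Representation

All of $p,\Sigma,\beta_0^*,\beta^*,u,R,\sigma$ and $a$ may depend on $n$. We use the following conditions.

- **(X)** The design is Gaussian as in Section 2, and $\log p\le n^{o(1)}$.
- **(R)** There is a deterministic sequence $1\le K=n^{o(1)}$ such that, with high probability, for all $\tau\in\mathcal T$:
  - **(R1)** the bounds (2.5) hold;
  - **(R2)** at least $n/K$ residuals satisfy $|\widehat u_i(\tau)|\ge\sigma/K$;
  - **(R3)** $\xi^T\widehat\psi(\tau)\ge n/K$.

Condition (R1) allows an inconsistent fit together with a vanishing jitter. For instance, it holds if the estimation error is bounded and $\sigma=1/\log n$. Condition (R2) excludes interpolation. Condition (R3) says that $0<\widehat\varsigma\le K\sigma$, and it replaces the usual lower bound on the error density. The last two conditions involve only observed quantities.

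**Theorem 3.1.** *Suppose that **(X)** and **(R)** hold, and let $a$ be any normalized loading. There are numbers $t_0(\tau)$ and random vectors $\psi^0(\tau)$, both constant on cells, such that $\psi^0(\tau)$ is independent of $z+t_0(\tau)\xi$ for each $\tau$, and the following holds for an absolute constant $c>0$. With high probability, for all $\tau\in\mathcal T$,*

$$\begin{gathered}\left|\frac{\sqrt n\,a^T(\check\beta(\tau)-\beta^*)}{\widehat\varsigma(\tau)}-\frac1{\sqrt n}\sum_{i=1}^n\psi_i^0(\tau)\big(z_i+t_0(\tau)\xi_i\big)\right|\le n^{-c},\\ n^{-1/2}\|\widehat\psi(\tau)-\psi^0(\tau)\|+|\widehat t(\tau)-t_0(\tau)|\le n^{-c}.\end{gathered}\tag{3.1}$$

*Suppose in addition that, for a fixed $\gamma>0$,*

$$\sup_{\tau\in\mathcal T}|\widehat t(\tau)|\le n^{-\gamma}\quad\text{with high probability}.\tag{3.2}$$

*Then one may take $t_0\equiv0$ and the whole process $\psi^0(\cdot)$ independent of $z$, with $c$ depending on $\gamma$.*

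Given $\psi^0(\tau)$, the leading term in (3.1) is exactly normal. The vector $\psi^0$ takes the place of the signs of the errors in the classical representation. It may be far from those signs, but it is close to the observed rank scores, so the variance can be estimated.

The proof uses three lemmas. To state them, set $G=X\Sigma^{-1/2}$, $v=\Sigma^{1/2}(b-\beta^*)/\sigma$ and $v_0=(b_0-\beta_0^*)/\sigma$. Divide (2.1) by $\sigma$ and write $u$ for $u/\sigma$. Under (2.5), the fit and its rank scores form a saddle point of

$$\mathcal L(v_0,v;\psi)=\psi^T(u+x-v_0\mathbf 1-Gv)+\mathcal R(v),\qquad |v_0|\le K,\quad \|v\|\le K,\quad \psi\in[\tau-1,\tau]^n,\tag{3.3}$$

with $x=\xi$ and $\mathcal R$ convex. Call $(v_0,v)$ *$\varepsilon$-optimal* if $\max_\psi\mathcal L$ is within $\varepsilon n$ of the saddle value. Call $\psi$ $\varepsilon$-optimal if $\min_{v_0,v}\mathcal L$ is within $\varepsilon n$ of it.

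**Lemma 1.** *In (3.3), let $\tau\in\mathcal T$, $u$ and the continuous convex function $\mathcal R$ on $\{\|v\|\le K\}$ be deterministic. Let $G$ have independent standard normal entries, and let $x\sim N(0,r^2I_n)$ be independent of $G$, with $1\le r\le3K$ and $K=n^{o(1)}$. Put $\varepsilon=n^{-\gamma}$ for a fixed $\gamma\in(0,1/3]$.*

*For large $n$, uniformly in $\tau,u,\mathcal R,r$ and $p$, the following holds with probability at least $1-\exp(-n^{1/4})$. If some $\varepsilon$-optimal $(v_0,v)$ leaves at least $n/K$ residuals of modulus at least $1/(2K)$, then the set of $\varepsilon$-optimal $\psi$ has diameter at most $4\varepsilon^{1/14}\sqrt n$.*

Lemma 1 substitutes for strong concavity of the dual problem, which fails for a linear program. Combined with Gaussian isoperimetry, it gives the next statement.

**Lemma 2.** *Under **(X)** and **(R)** there are numbers $|t_0(\tau)|\le2K$ and $|\mu_0(\tau)|\le2n$, constant on cells, such that with high probability*

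$$\sup_{\tau\in\mathcal T}\big\{|\widehat t(\tau)-t_0(\tau)|+n^{-1}|z^T\widehat\psi(\tau)-\mu_0(\tau)|\big\}\le n^{-1/50}.$$

Lemmas 1 and 2 determine inner products only up to errors of order $n^{1-c}$, whereas (3.1) needs accuracy $n^{1/2-c}$. The third lemma gains the missing factor $\sqrt n$. Put

$$y_\theta=\xi\cos\theta-z\sin\theta,\qquad w_\theta=\xi\sin\theta+z\cos\theta .$$

For a function $W$ on $\mathbb R^n$, define

$$Q_s(\theta)=\frac{W(y_{\theta-s})-W(y_{\theta+s})}{2\sin s}.$$

**Lemma 3.** *Let $W$ be a deterministic convex function with subgradients in $[-1,1]^n$, and let $\chi>0$.*

*(a) For fixed $\theta$ and $0<|s|\le1$, we have $\mathbb P(|Q_s(\theta)|>\chi\sqrt n)\le2e^{-\chi^2/2}$.*

*(b) Fix $\theta,\theta_0$ and $s,\delta,\zeta>0$ with $s\le\delta\le1$ and $|\theta-\theta_0|\le\delta$. Let $\psi^0$ be a function of $y_{\theta_0}$. Let $\mathcal S$ be the event that $\|\xi\|,\|z\|\le2\sqrt n$ and that every subgradient of $W$ on the ball of radius $10\delta\sqrt n$ about $y_{\theta_0}$ is within $\zeta\sqrt n$ of $\psi^0$. Then*

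$$\mathbb P\Big(\mathcal S,\ |Q_s(\theta)-\psi^{0T}w_{\theta_0}|>\chi\sqrt n\,\big(3\zeta+2|\theta-\theta_0|/\delta\big)\Big)\le8e^{-\chi^2/2}.$$

Neither bound deteriorates as $s\to0$. This is why no second derivative is needed.

## 4 Sparsity Function Estimation Through Jittered Rank Scores

We now verify **(R)** for the $\ell_1$ penalty and relate $\widehat\varsigma$ to the sparsity function.

- **(D)** The errors are i.i.d., independent of the design, with a fixed bounded, continuous and everywhere positive density $f$.
- **(L)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$, and $n^{-o(1)}\le\sigma\le1$. The penalty is $R(b)=n\lambda\|b\|_1$ with $\lambda\ge C_1\sqrt{\log(e+p/n)/n}$. Finally, $\beta^*=\beta'+\beta''$ with $\|\beta'\|_0\le c_1/\lambda^2$ and $\|\beta''\|=O(1)$.

Here $C_1$ is large enough and $c_1$ is small enough, in terms of $\tau_*,\Lambda_{\min}$ and $\Lambda_{\max}$. Condition **(D)** includes Cauchy errors. Condition **(L)** includes every coefficient vector of bounded Euclidean norm, even if all $p$ entries are non-zero. When $p\asymp n$, it also allows a number of arbitrarily large coefficients that is proportional to $n$.

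**Theorem 4.1.** *Suppose that **(X)**, **(D)** and **(L)** hold.*

*(a) Condition **(R)** holds, and $\sup_{\tau\in\mathcal T}\widehat\varsigma(\tau)\le C$ with high probability.*

*(b) Let $d_i(\tau)$ be the $i$th fitted value minus the conditional $\tau$-quantile of $Y_i+\sigma\xi_i$ given $X_i$. If $\sigma\to0$ and $\sup_\tau n^{-1}\sum_i|d_i(\tau)|=o_P(\sigma^4)$, then uniformly in $\tau,\tau'\in\mathcal T$,*

$$\widehat\varsigma(\tau)\xrightarrow{\mathbb P}\frac1{f(F^{-1}(\tau))},\qquad n^{-1}\widehat\psi(\tau)^T\widehat\psi(\tau')\xrightarrow{\mathbb P}\tau\wedge\tau'-\tau\tau'.$$

A fit with the usual sparse rate $\sqrt{s\log(p\vee n)/n}$ (Belloni and Chernozhukov, 2011) meets the requirement in (b) when $s\log(p\vee n)=o(n\sigma^8)$. In that case the jitter costs no asymptotic efficiency, and the Brownian bridge covariance reappears. The validity of the procedures below does not depend on (b).

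## 5 Confidence Intervals and Hypothesis Testing

Define

$$\widehat{\rm se}(\tau)=\frac{\widehat\varsigma(\tau)\|\widehat\psi(\tau)\|}{n}\sqrt{a^T\Sigma^{-1}a+\frac{\{a^T(\check\beta(\tau)-\widehat\beta(\tau))\}^2}{\sigma^2}},\qquad T(\tau)=\frac{a^T(\check\beta(\tau)-\beta^*)}{\widehat{\rm se}(\tau)}.$$

The statistic $T$ does not depend on the normalization of $a$.

### 5.1 Pointwise Confidence Intervals

**Theorem 5.1.** *Under **(X)** and **(R)**, $T(\tau_n)$ converges in distribution to $N(0,1)$ for every deterministic sequence of non-zero loadings and of levels $\tau_n\in\mathcal T$.*

Thus $a^T\check\beta(\tau)\pm1.96\,\widehat{\rm se}(\tau)$ has asymptotic coverage 95%. Under the conditions of Theorem 4.1(a) with fixed $\sigma$, its length is $O_P(\|a\|/\sqrt n)$ for every $a$.

Bradic and Kolar obtained a slower approximation for dense loadings than for sparse ones. Here the relevant quantity is the correlation of the loading with the estimation error, and it only adds the second term under the square root. Bellec and Zhang (2023) found a variance inflation of this kind for the square loss.

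### 5.2 Uniform Confidence Bands

Let $w\sim N(0,I_n)$ be independent of everything else. Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile, given the data and $\xi$, of

$$\max_{\tau\in\mathcal T_n}\frac{|w^T\widehat\psi(\tau)|}{\|\widehat\psi(\tau)\|}.$$

**Theorem 5.2.** *Under **(X)**, **(R)** and (3.2), for fixed $\alpha\in(0,1)$,*

$$\mathbb P\Big(|a^T(\check\beta(\tau)-\beta^*)|\le\widehat c_\alpha\,\widehat{\rm se}(\tau)\ \text{ for all }\tau\in\mathcal T\Big)\to1-\alpha.$$

The band gives a Kolmogorov–Smirnov test of asymptotic size $\alpha$ for a hypothesized value of $a^T\beta^*$. It also permits choosing $\tau$ from the data.

### 5.3 The $\ell_1$ Penalty and Unknown Covariance

**Corollary 5.3.** *Assume **(X)** and **(R)**. Let $R(b)=n\lambda\|b\|_1$ and $a^T\Sigma^{-1}a=1$, and fix $\gamma>0$.*

*(a) If $\lambda\|\Sigma^{-1}a\|_1\le n^{-\gamma}$, then (3.2) holds with some positive exponent.*

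*(b) Let $\widehat d$ be any estimator such that $(\sqrt n\lambda+\|a\|_\infty)\|\widehat d-\Sigma^{-1}a\|_1\le n^{-\gamma}$ with high probability. Theorems 5.1 and 5.2 remain true when $\widehat d$ replaces $\Sigma^{-1}a$ in $a^T\check\beta$ and $\widehat{\rm se}$.*

Part (b) uses the optimality conditions in the manner of Javanmard and Montanari (2018). Suppose that $\Sigma^{-1}$ has $\bar s$-sparse columns of bounded $\ell_1$ norm. The estimator of Cai et al. (2011) then has columnwise $\ell_1$ error $O_P(\bar s\sqrt{\log p/n})$. With $\lambda\asymp\sqrt{\log p/n}$ and $\bar s\le n^{1/2-2\gamma}$, Theorem 4.1 and the corollary give a feasible band for any coordinate, with $\Sigma$ unknown and $\beta^*$ dense.

## 6 Discussion

For Gaussian designs, the rank scores supply the direction of the bias correction, its size and the covariance of the limiting process. Sparsity of $\beta^*$ affects the length of the intervals but is not needed for their validity.

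The results have the following limits. Gaussianity of the design and independence of the errors from the design are used throughout. The intercept is not covered. Bands are proved only under (3.2), while pointwise intervals hold for all loadings. The exponent $c$ given by the proof is very small, and we have not studied finite sample accuracy or the best choice of $\sigma$.

# Supplementary Material

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

We use the following published results.

**Lemma 4** (Ledoux, 2001, for (a) and (b); Chernozhukov et al., 2015, for (c)). *Let $\omega$ be a standard normal vector.*

*(a) If $\phi$ is $L$-Lipschitz, then $\mathbb P(|\phi(\omega)-\mathbb E\phi(\omega)|>L\chi)\le2e^{-\chi^2/2}$.*

*(b) For measurable $A$, we have $\mathbb P(\omega\in A)\,\mathbb P(\operatorname{dist}(\omega,A)\ge\chi)\le e^{-\chi^2/4}$.*

*(c) For unit vectors $q_1,\dots,q_N$, the variable $\max_j|q_j^T\omega|$ lies in any given interval of length $\eta$ with probability at most $C\eta\sqrt{\log(2N)}$.*

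**Lemma 5** (Gordon's inequality; Thrampoulidis et al., 2015, Theorem 3). *Let $G,g,h$ be independent with i.i.d. standard normal entries. Let $v$ and $\psi$ range over compact sets, and let $\phi$ be continuous. Put*

$$H=\phi(v,\psi)-\psi^TGv,\qquad \widetilde H=\phi(v,\psi)+\|v\|h^T\psi-\|\psi\|g^Tv.$$

*Then for all real $m$,*

$$\mathbb P(\min_v\max_\psi H<m)\le2\,\mathbb P(\min_v\max_\psi\widetilde H\le m),\qquad \mathbb P(\max_\psi\min_vH>m)\le2\,\mathbb P(\max_\psi\min_v\widetilde H\ge m).$$

The second inequality is the first applied to $-H$ with the variables exchanged. Neither needs convexity.

Except in Section 7.4, we work in the normalization (3.3). Put $\bar a=\Sigma^{-1/2}a$, so that $\|\bar a\|=1$, $z=G\bar a$ and $\widehat t=\bar a^T\widehat v$. The matrix $G^\perp=G-z\bar a^T$ is independent of $(\xi,z)$. The event

$$\mathcal A=\{\|\xi\|\le2\sqrt n,\ \|z\|\le2\sqrt n,\ \|G^T\mathbf 1\|\le2(n+p)\}$$

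has probability at least $1-3e^{-n/2}$. On it, $\|y_\theta\|,\|w_\theta\|\le3\sqrt n$ for all $\theta$.

*Perturbation principle.* Suppose that two Lagrangians on the same domain differ, up to an additive constant, by at most $\varepsilon n/2$. Their primal objectives and their dual objectives then differ by at most that amount. Hence each component of a saddle point of one is $\varepsilon$-optimal for the other.

To compare a level $\tau$ with its grid point $\tau_0$, substitute $\psi=\psi'+(\tau-\tau_0)\mathbf 1$. This moves $\psi$ by at most $1$ in norm. On $\mathcal A$ it changes (3.3) by a constant plus at most $3K$, and the same holds with $G^\perp$ in place of $G$.

*The decoupled problem.* On the domain of (3.3), define

$$\mathcal L_{\tau,\mu,x}=\psi^T(u+x-v_0\mathbf 1-G^\perp v)+\mathcal R(v)-\mu\,\bar a^Tv.$$

For $\pi=(\tau,\mu,r)$, let $W_\pi(y)$ be $r^{-1}$ times the saddle value of $\mathcal L_{\tau,\mu,ry}$. The function $W_\pi$ is convex and is random only through $G^\perp$. Its subgradients at $y$ are the dual solutions, so they lie in $[-1,1]^n$.

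Put $\widehat\mu=z^T\widehat\psi$. Under (2.5), $(\widehat v_0,\widehat v;\widehat\psi)$ is a saddle point of $\mathcal L_{\tau,\widehat\mu,\xi-\widehat tz}$. Indeed, the residuals at $(\widehat v_0,\widehat v)$ are those of (3.3), and at $\psi=\widehat\psi$ the two Lagrangians differ by a constant. Set $\widehat r=(1+\widehat t^2)^{1/2}$, $\widehat\theta=\arctan\widehat t$ and $\widehat\pi=(\tau,\widehat\mu,\widehat r)$. Since $\xi-\widehat tz=\widehat r\,y_{\widehat\theta}$, we obtain

$$\widehat\psi\in\partial W_{\widehat\pi}(y_{\widehat\theta}),\qquad z+\widehat t\xi=\widehat r\,w_{\widehat\theta}.\tag{7.1}$$

### 7.2 Proofs for Section 2

*Proof of Proposition 2.1.* Write $Q^\pi(\theta)$ for the quotient $Q_{1/n}(\theta)$ formed from $W_\pi$. We have $y_{\theta-s}-y_{\theta+s}=2w_\theta\sin s$. For $\psi\in\partial W_\pi(y_\theta)$, the subgradient inequality therefore gives

$$\psi^Tw_{\theta-1/n}\le Q^\pi(\theta-1/n),\qquad Q^\pi(\theta+1/n)\le\psi^Tw_{\theta+1/n}.$$

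On $\mathcal A$ we have $|\psi^T(w_{\theta\pm1/n}-w_\theta)|\le3$. By (7.1),

$$Q^{\widehat\pi}(\widehat\theta+1/n)-3\le\widehat\psi^Tw_{\widehat\theta}\le Q^{\widehat\pi}(\widehat\theta-1/n)+3.\tag{7.2}$$

Consider the range $\tau\in[0,1]$, $|\mu|\le3n$, $1\le r\le4K$, $|\theta|\le3$. On $\mathcal A$, the quotient $Q^\pi(\theta)$ is Lipschitz in $(\pi,\theta)$ on this range, with constant at most $\{K(n+p)\}^C$. To see this, note that a saddle value changes by at most the uniform change in the Lagrangian, and that the term $\tau\mathbf 1^Tu$ cancels in the quotient.

A deterministic grid of $\{K(n+p)\}^{C}$ points thus determines $Q^\pi(\theta)$ to within $1$. Condition on $G^\perp$ and apply Lemma 3(a) at each grid point, with $\chi$ a large multiple of $\sqrt{\log\{K(n+p)\}}$. A union bound, (7.1) and (7.2) finish the proof. □

### 7.3 Proofs for Section 3

*Proof of Theorem 3.1.* We start from the fact that, with high probability and for all $\tau\in\mathcal T$,

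$$|\widehat t-t_0|\le n^{-\gamma_0},\qquad|\widehat\mu-\mu_0|\le n^{1-\gamma_0}.\tag{7.3}$$

In general this is Lemma 2, with $\gamma_0=1/50$. Under (3.2), Proposition 2.1 gives $|\widehat\mu|\le2n^{1-\gamma}+n^{1/2+o(1)}$. In that case we take $t_0=\mu_0=0$ and $\gamma_0=\min(\gamma/2,1/50)$. Put

$$\delta=n^{-\gamma_0/2},\qquad\varepsilon=n^{-\gamma_0/3},\qquad\zeta=5\varepsilon^{1/14}.$$

For $\tau_0\in\mathcal T_n$, let $r_0=(1+t_0^2)^{1/2}$ and $\theta_0=\arctan t_0$. Call $\mathcal L_{\tau_0,\mu_0,\xi-t_0z}$ the *base problem*, and let $\psi^0$ be its dual solution of least norm. Then $\psi^0$ is a function of $(G^\perp,y_{\theta_0})$, so it is independent of $z+t_0\xi=r_0w_{\theta_0}$. If $t_0\equiv0$, the entire process $\psi^0(\cdot)$ is a function of $(G^\perp,\xi)$.

**Step 1: stability of the base problem.** Minimize out the coordinate $\bar a^Tv$. The base problem then has the form required in Lemma 1, with $p-1$ columns and $r=r_0$. Since $\log p\le n^{o(1)}$, the implication in that lemma holds at all $\tau_0\in\mathcal T_n$ with high probability.

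By (7.3) and the perturbation principle, the fit at $\tau_0$ is $\varepsilon$-optimal for the base problem. Its residuals there differ from its original residuals by $(\widehat t-t_0)z$. With high probability $\|z\|_\infty\le\log n$, so each residual changes by at most $1/(2K)$. Thus (R2) supplies the premise of Lemma 1.

Let $\Pi$ be the set of $(\tau,\mu,r)$ with $\tau$ in the cell of $\tau_0$, $|\mu-\mu_0|\le n^{1-\gamma_0}$, $|r-r_0|\le n^{-\gamma_0}$ and $r\ge1$. Take $\pi\in\Pi$ and $\|y-y_{\theta_0}\|\le10\delta\sqrt n$. On $\mathcal A$, the Lagrangian $\mathcal L_{\tau,\mu,ry}$ differs from the base problem by a constant plus at most $CK\delta n\le\varepsilon n/2$. Hence every subgradient of $W_\pi$ at $y$ lies within $\zeta\sqrt n$ of $\psi^0$. By (7.1) and (7.3), this includes the bound $\|\widehat\psi-\psi^0\|\le\zeta\sqrt n$.

**Step 2: rotation.** Step 1 shows that, with high probability, the event $\mathcal S$ of Lemma 3(b) holds for all $\tau_0$ and all $\pi\in\Pi$. Condition on $G^\perp$. Apply that lemma with $s=1/n$ and $\chi=\log(n+p)$ on a grid of $(n+p)^C$ points in

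$$\Pi\times\{\theta:|\theta-\theta_0|\le2n^{-\gamma_0}\}.$$

Take a union bound over this grid and over $\tau_0$, and use the Lipschitz bound of Section 7.2. With high probability, throughout these ranges,

$$|Q^\pi(\theta)-\psi^{0T}w_{\theta_0}|\le\chi\sqrt n\,(3\zeta+4n^{-\gamma_0/2})+1\le n^{1/2-\gamma_0/42+o(1)}.$$

By (7.2), a bound of the same form holds for $|\widehat\psi^Tw_{\widehat\theta}-\psi^{0T}w_{\theta_0}|$. Finally,

$$\widehat\psi^T(z+\widehat t\xi)-\psi^{0T}(z+t_0\xi)=r_0(\widehat\psi^Tw_{\widehat\theta}-\psi^{0T}w_{\theta_0})+(\widehat r-r_0)\,\widehat\psi^Tw_{\widehat\theta}.$$

Here $r_0\le3K$, and the last term has modulus at most $n^{1/2-\gamma_0+o(1)}$ by Proposition 2.1. With (2.4), this proves (3.1) for $c=\gamma_0/43$. □

*Proof of Lemma 1.* Let $\mathcal N$ be the convex set of $\varepsilon$-optimal $\psi$. We show that its elements have nearly equal norms, which forces its diameter to be small. Write

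$$\mathcal C=[\tau-1,\tau]^n,\qquad\Delta=\varepsilon^{1/7},\qquad\ell_y(\psi)=\psi^Ty-K|\mathbf 1^T\psi|.$$

Minimizing out $v_0$ turns (3.3) into $H=\ell_{u+x}(\psi)-\psi^TGv+\mathcal R(v)$.

**Step 1: many scores are near the boundary.** Let $e_i$ be the residuals of the primal point in the premise. For $\psi\in\mathcal N$, comparing the primal and dual objectives gives

$$\sum_i|e_i|\operatorname{dist}(\psi_i,\{\tau-1,\tau\})\le\sum_i\{\rho_\tau(e_i)-\psi_ie_i\}\le2\varepsilon n.$$

Hence $\mathcal N\subset\mathcal E$, where $\mathcal E$ is the deterministic compact set of $\psi\in\mathcal C$ that have at least $n/(2K)$ coordinates within $8K^2\varepsilon$ of $\{\tau-1,\tau\}$.

**Step 2: improving a midpoint.** Call $y\in\mathbb R^n$ *spread* if every interval $I$ contains at most $n|I|+n^{2/3}$ of its coordinates. A vector with independent coordinates whose densities are at most one is spread with probability at least $1-2n\exp(-n^{1/3}/8)$. This follows from Hoeffding's inequality at the $j/n$-quantiles of the average distribution function.

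Let $y$ be spread, and let $\psi,\psi'\in\mathcal E$ have norms $b$ and $b'\ge b+\Delta\sqrt n$. We claim that for large $n$ some $\psi''\in\mathcal C$ satisfies

$$\|\psi''\|\le\frac{b+b'}2,\qquad\ell_y(\psi'')\ge\frac{\ell_y(\psi)+\ell_y(\psi')}2+9\varepsilon n.\tag{7.4}$$

Since $b'\le\sqrt n$, we have $b/b'\le1-\Delta$. Each coordinate of $(b/b')\psi'$ is thus at least $\tau_*\Delta$ from both endpoints. As $\psi\in\mathcal E$ and $8K^2\varepsilon\le\tau_*\Delta/2$,

$$(b+b')^2-\|\psi+\psi'\|^2=\frac{b'}b\Big\|\psi-\frac b{b'}\psi'\Big\|^2\ge\frac{n\tau_*^2\Delta^2}{8K}.$$

The midpoint $m=(\psi+\psi')/2$ therefore satisfies

$$\|m\|\le\frac{b+b'}2-\eta\sqrt n,\qquad \eta=\frac{\tau_*^2\Delta^2}{64K}.$$

Next, $\|\psi-\psi'\|\ge\Delta\sqrt n$ and $\|\psi-\psi'\|_\infty\le1$. So there is a set $J$ of even size at least $\Delta^2n/2$ on which $|\psi_i-\psi_i'|\ge\Delta/2$. For $i\in J$, the coordinate $m_i$ is at least $\Delta/4\ge\eta$ from both endpoints.

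Form $\psi''$ from $m$ by adding $\eta$ on the half of $J$ with the larger $y_i$ and subtracting $\eta$ on the other half. This vector lies in $\mathcal C$, has the same coordinate sum as $m$, and obeys the norm bound in (7.4). Because $y$ is spread, at least $\Delta^2n/4$ of the values $y_i$, $i\in J$, lie at least $\Delta^2/16$ from their median. Thus

$$\ell_y(\psi'')-\ell_y(m)\ge\frac{\eta\Delta^4n}{64}=\frac{\tau_*^2\varepsilon^{6/7}n}{4096K}\ge9\varepsilon n.$$

Concavity of $\ell_y$ gives (7.4).

**Step 3: a lower bound on the saddle value.** Let $g,h$ be as in Lemma 5. For $\alpha\in[0,K]$ and $b\in[0,\sqrt n]$, define

$$A(\alpha,b)=\max_{\psi\in\mathcal C,\ \|\psi\|\le b}\ell_{u+x+\alpha h}(\psi),\qquad B(\alpha,b)=\min_{\|v\|\le\alpha}\{\mathcal R(v)-b\,g^Tv\}.$$

Both functions are continuous, convex in $\alpha$ and concave in $b$. So are their expectations $\bar A$ and $\bar B$. By the minimax theorem there are $\alpha_*,b_*$ and $\Gamma$ with

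$$(\bar A+\bar B)(\alpha_*,b)\le\Gamma\le(\bar A+\bar B)(\alpha,b_*)\qquad\text{for all }\alpha,b.\tag{7.5}$$

The variables $A(\alpha,b)$ and $B(\alpha,b)$ are $CK\sqrt n$-Lipschitz functions of standard normal vectors. Each is therefore within $\varepsilon n$ of its mean, except with probability $2\exp(-cn^{1/3}/K^2)$. Call an event *typical* if it fails with probability at most $Cn\exp(-cn^{1/3}/K^2)$.

Given $v$, let $\alpha$ be the least multiple of $K/n$ that is at least $\|v\|$, and let $\psi$ attain $A(\alpha,b_*)$. Since $0\le\|\psi\|\le b_*$,

$$\widetilde H(v,\psi)\ge A(\alpha,b_*)-K\|h\|_1/n+\min\{B(\alpha,0),B(\alpha,b_*)\}.$$

The number $B(\alpha,0)$ is deterministic, and it is at least $\bar B(\alpha,b_*)$ by Jensen's inequality. By (7.5), it is typical that $\min_v\max_\psi\widetilde H>\Gamma-3\varepsilon n$. Lemma 5, applied conditionally on $x$, shows that the saddle value of $H$ is typically at least $\Gamma-3\varepsilon n$.

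**Step 4: at most one sphere meets $\mathcal N$.** Let $b$ range over the multiples of $\Delta\sqrt n$ for which $S_b=\{\psi\in\mathcal E:\|\psi\|=b\}$ is non-empty. Put $A^\circ_h(b)=\max_{S_b}\ell_{u+x+\alpha_*h}$, and let $\bar A^\circ(b)$ be its mean. This variable concentrates in the same way as $A$. Choosing $v$ to attain $B(\alpha_*,b)$ and using $\|v\|h^T\psi\le\alpha_*|h^T\psi|$ gives

$$\max_{\psi\in S_b}\min_v\widetilde H\le\max\{A_h^\circ(b),A^\circ_{-h}(b)\}+B(\alpha_*,b).$$

By Lemma 5, it is typical that for every such $b$,

$$\max_{\psi\in S_b}\min_vH\le\bar A^\circ(b)+\bar B(\alpha_*,b)+2\varepsilon n.$$

On this event and that of Step 3, $\mathcal N$ can meet $S_b$ only if

$$\bar A^\circ(b)+\bar B(\alpha_*,b)\ge\Gamma-6\varepsilon n.\tag{7.6}$$

Suppose that two radii $b<b'$ satisfy the deterministic inequality (7.6), and put $\bar b=(b+b')/2$. Choose an outcome at which $u+x+\alpha_*h$ is spread and $A_h^\circ(b)$, $A_h^\circ(b')$ and $A(\alpha_*,\bar b)$ are within $\varepsilon n$ of their means. Then (7.4) gives

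$$\bar A(\alpha_*,\bar b)\ge\tfrac12\{\bar A^\circ(b)+\bar A^\circ(b')\}+7\varepsilon n.$$

Concavity of $\bar B$ in $b$ yields $(\bar A+\bar B)(\alpha_*,\bar b)\ge\Gamma+\varepsilon n$, which contradicts (7.5).

So $\mathcal N\subset\mathcal E$ meets at most one sphere whose radius is a multiple of $\Delta\sqrt n$. Since $\mathcal N$ is connected, the norms of its elements lie in an interval of length at most $2\Delta\sqrt n$. For $\psi,\psi'\in\mathcal N$, the midpoint also lies in $\mathcal N$, and

$$\|\psi-\psi'\|^2=2\|\psi\|^2+2\|\psi'\|^2-4\|(\psi+\psi')/2\|^2\le16\Delta n.$$

This is the asserted bound. □

*Proof of Lemma 2.* Regard $\omega=(G,\xi)$ as a standard normal vector. Let $\mathcal G$ be the set on which $\mathcal A$ and (R1)–(R3) hold, and on which the implication in Lemma 1 holds for (3.3) at every grid level, with $\varepsilon=n^{-1/3}$. Then $\mathbb P(\mathcal G)\to1$.

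Let $\omega,\omega'\in\mathcal G$ be at distance at most $n^{1/10}$, and let $\tau$ lie in the cell of $\tau_0$. The Lagrangians for $(\tau,\omega)$ and $(\tau_0,\omega')$ differ by a constant plus at most $2Kn^{3/5}+3K\le\varepsilon n/2$. Hence

$$\|\widehat\psi(\tau;\omega)-\widehat\psi(\tau_0;\omega')\|\le5n^{1/2-1/42}.$$

Each of $\widehat\mu=z^T\widehat\psi$ and $\widehat\nu=\xi^T\widehat\psi$ therefore changes by at most $11n^{41/42}$ between the two problems.

Let $\mu_0$ and $\nu_0$ be medians of $\widehat\mu(\tau_0)$ and $\widehat\nu(\tau_0)$ conditionally on $\mathcal G$. Consider the four subsets of $\mathcal G$ on which one of these statistics is at most, or at least, its median. For large $n$ each has probability at least $1/4$. By Lemma 4(b) and a union bound, with high probability $\omega$ lies in $\mathcal G$ and at distance less than $n^{1/10}$ from all these sets, for all $\tau_0$. Then $|\widehat\mu-\mu_0|$ and $|\widehat\nu-\nu_0|$ are at most $11n^{41/42}$ for every $\tau$.

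We have $|\mu_0|\le2n$ and $\nu_0\ge n/K$. Proposition 2.1 and (R3) give

$$\sup_\tau|\widehat t+\widehat\mu/\widehat\nu|\le n^{-1/2+o(1)}\quad\text{with high probability}.\tag{7.7}$$

Take $t_0=-\mu_0/\nu_0$. Then $|t_0|\le2K$ and $|\widehat t-t_0|\le n^{-1/42+o(1)}$, which proves the lemma. □

*Proof of Lemma 3.* For fixed $\theta$, the vectors $y_\theta$ and $w_\theta$ are independent and standard normal, and

$$Q_s(\theta)=\frac{W(y_\theta\cos s+w_\theta\sin s)-W(y_\theta\cos s-w_\theta\sin s)}{2\sin s}.$$

Given $y_\theta$, this is an odd function of $w_\theta$, so it has mean zero. Its gradient is almost everywhere the average of two subgradients of $W$. It is therefore $\sqrt n$-Lipschitz, and (a) follows from Lemma 4(a).

For (b), write the difference as

$$\{Q_s(\theta)-Q_\delta(\theta)\}+\{Q_\delta(\theta_0)-\psi^{0T}w_{\theta_0}\}+\{Q_\delta(\theta)-Q_\delta(\theta_0)\}.$$

*First term.* The event $\mathcal S$ implies an event determined by $y_\theta$ alone: $\|y_\theta\|\le3\sqrt n$, and the subgradients on the ball of radius $7\delta\sqrt n$ about $y_\theta$ form a set of diameter at most $2\zeta\sqrt n$. For such $y_\theta$, the first term is an odd $2\zeta\sqrt n$-Lipschitz function of $w_\theta$ on the ball $\{\|w\|\le3\sqrt n\}$. Composing it with the projection onto that ball preserves both properties and does not change its value on $\mathcal S$. So the probability that $\mathcal S$ holds and the term exceeds $2\zeta\chi\sqrt n$ in modulus is at most $2e^{-\chi^2/2}$.

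*Second term.* The same argument applies conditionally on $y_{\theta_0}$, with Lipschitz constant $\zeta\sqrt n$.

*Third term.* It vanishes if $\theta=\theta_0$. Otherwise put $d=(\theta-\theta_0)/2$ and $\bar\theta=(\theta+\theta_0)/2$. Regrouping the four values of $W$ gives

$$Q_\delta(\theta)-Q_\delta(\theta_0)=\frac{\sin d}{\sin\delta}\big\{Q_d(\bar\theta+\delta)-Q_d(\bar\theta-\delta)\big\}.$$

By (a), its modulus is at most $2\chi\sqrt n\,|\theta-\theta_0|/\delta$, except with probability $4e^{-\chi^2/2}$. Adding the three bounds proves (b). □

### 7.4 Proofs for Section 4

*Proof of Theorem 4.1.* We return to the original scale. Steps 1 and 2 hold at each fixed jitter level in $[0,1]$, with common constants, simultaneously for all $\tau\in\mathcal T$, outside an event of probability $Ce^{-cn}$. They also hold when one observation is deleted.

**Step 1: condition (R1).** Let $k=\lfloor\kappa n/\log(e+p/n)\rfloor$ for a small absolute constant $\kappa$. There are at most $\exp\{C\kappa\log(1/\kappa)n\}$ supports of size at most $2k$. Put

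$$m=(b_0-\beta_0^*)\mathbf 1+X(b-\beta'),\qquad N^2=(b_0-\beta_0^*)^2+\|\Sigma^{1/2}(b-\beta')\|^2.$$

For fixed $(b_0,b)$ we have $\mathbb Em_i^2=N^2$ and $\mathbb E|m_i|\ge0.6N$. Gaussian concentration and a net on each support give, whenever $b-\beta'$ is $2k$-sparse,

$$\|m\|\le2\sqrt n\,N,\qquad\|m\|_1\ge nN/2.\tag{7.8}$$

If $\widehat\beta$ were non-zero on a set $S$ of size $k$, then (2.2) and (7.8) would give

$$kn^2\lambda^2=\|X_S^T\widehat\psi\|^2\le4\Lambda_{\max}n^2.$$

This is false for large $C_1$. Also $\|\beta'\|_0\le k$ for small $c_1$. Hence (7.8) applies to the fit.

Let $y_i'=u_i+\sigma\xi_i+X_i^T\beta''$. Comparing the fit with $(\beta_0^*,\beta')$ gives

$$\sum_i\{\rho_\tau(y_i'-m_i)-\rho_\tau(y_i')\}\le nN\sqrt{c_1/\Lambda_{\min}}\le\tau_*nN/8.$$

The $y_i'$ are i.i.d. and tight. We may thus choose a constant $M$ such that $|y_i'|>M$ for at most $(\tau_*/32)^2n$ indices. Each summand is at least $-|m_i|$, and it is at least $\tau_*|m_i|-2M$ when $|y_i'|\le M$. By (7.8) and the Cauchy–Schwarz inequality, the sum is at least $3\tau_*nN/8-2Mn$. Thus $N\le C_2:=8M/\tau_*$, and (R1) holds with $K=C/\sigma$.

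Let $\Theta$ be the set of $(b_0,b)$ with $N\le C_2$ and $\|b-\beta'\|_0\le2k$. We have shown that it contains the fit.

**Step 2: condition (R2).** At a fixed point of $\Theta$, the probability that at least $n/4$ residuals lie in $[-2\eta,2\eta]$ is at most $2^n(4\eta\|f\|_\infty)^{n/4}$. Take an $\eta/4$-net of $\Theta$ on each support, in the norm defining $N$. For small $\kappa$ these nets have at most $e^n(C/\eta)^{n/8}$ points in total. A union bound therefore succeeds for a small constant $\eta$.

By (7.8), passing to the nearest net point changes at most $n/4$ residuals by more than $\eta$. So at least $n/2$ fitted residuals exceed $\eta$ in modulus. This proves (R2), and it shows that $\|\widehat\psi\|_1\ge\tau_*n/2$.

**Step 3: the mean effect of the jitter.** Let $\Phi_\tau(s)$ be the minimum in (2.1) at jitter level $s$. Fix $s\in(0,\sigma]$, and let $f_s$ be the density of $e_i=u_i+s\xi_i$. As a function of $e_i$ alone, the minimum is convex. Its derivative $\varphi_i$ is non-decreasing, and $\varphi_i(e_i)=\widehat\psi_i$ almost surely. Gaussian integration by parts gives

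$$\mathbb E[\xi_i\widehat\psi_i]=s\,\mathbb E\int f_s\,d\varphi_i.$$

Let $e_i^0$ be the value of $e_i$ at which the leave-one-out fit has zero $i$th residual. It minimizes the convex function above, so $\varphi_i\le0$ to its left and $\varphi_i\ge0$ to its right. For every $M'$, it follows that

$$\int f_s\,d\varphi_i\ge\Big(\inf_{[-M',M']}f_s\Big)\,|\widehat\psi_i|\ \mathbb I\{|e_i|<M',\ |e_i^0|<M'\}.$$

The variable $e_i^0$ is tight, by Step 1 and the independence of $X_i$ from the leave-one-out fit. The infimum is bounded below uniformly in $s\le1$, by **(D)**. Taking $M'$ large and using Step 2 gives $\mathbb E[\xi^T\widehat\psi]\ge csn$. Since $\Phi_\tau'(s)=\xi^T\widehat\psi$ for almost every $s$, the difference $D(\tau)=\Phi_\tau(\sigma)-\Phi_\tau(0)$ satisfies

$$\inf_\tau\mathbb ED(\tau)\ge c\sigma^2n.$$

**Step 4: condition (R3).** Define $D^\Theta$ in the same way as $D$, with both minima restricted to $\Theta$. The two processes agree outside an exponentially small event, and both are bounded by $\sigma\|\xi\|_1$. Their means thus differ by $o(1)$.

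Subtract $\sum_i\rho_\tau(y_i')$ from a restricted minimum. Deleting observation $i$ changes the result by at most $|m_i|+|m_i^{(i)}|$, where $m$ and $m^{(i)}$ come from the restricted minimizers with and without that observation. We have $\mathbb E(m_i^{(i)})^2\le C_2^2$ by independence. We also have $\mathbb E\sup_\Theta\|m\|^2\le Cn$, by (7.8) and Gaussian concentration. The Efron–Stein inequality bounds the variance by $Cn$. The difference between the two subtracted sums has variance at most $n$. Hence $\operatorname{Var}D^\Theta(\tau)\le Cn$.

With high probability $D^\Theta$ is $Cn$-Lipschitz in $\tau$. Apply Chebyshev's inequality with deviation $n^{3/4}$ at $\lceil n^{1/4}\rceil$ equally spaced levels. Since $\sigma^2n\gg n^{3/4}$, this gives $\inf_\tau D(\tau)\ge c\sigma^2n$ with high probability. Convexity of $\Phi_\tau$ gives $\sigma\xi^T\widehat\psi(\tau)\ge D(\tau)$. This proves (R3) and the bound on $\widehat\varsigma$, and completes (a).

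**Step 5: part (b).** Let $q_\tau$ be the $\tau$-quantile of $e_i=u_i+\sigma\xi_i$, and put $\bar\psi_i(\tau)=\tau-\mathbb I\{e_i<q_\tau\}$. If $\widehat\psi_i\ne\bar\psi_i$, then $|e_i-q_\tau|\le|d_i|$. For any $\eta>0$, the number of such $i$ is at most

$$2n\eta\|f\|_\infty+O_P(\sqrt n)+\eta^{-1}\sum_i|d_i|,$$

uniformly in $\tau$. Letting $\eta/\sigma^2$ tend to zero slowly gives $\sup_\tau\|\widehat\psi-\bar\psi\|=o_P(\sigma\sqrt n)$.

We have $\mathbb E[\xi_i\bar\psi_i(\tau)]=\sigma f_\sigma(q_\tau)$ and $\mathbb E[\bar\psi_i(\tau)\bar\psi_i(\tau')]=\tau\wedge\tau'-\tau\tau'$. The corresponding averages are within $O_P(n^{-1/2})$ of these means, uniformly, because half-lines form a VC class. Finally, $f_\sigma(q_\tau)\to f(F^{-1}(\tau))$ uniformly on $\mathcal T$. The Cauchy–Schwarz inequality transfers both limits from $\bar\psi$ to $\widehat\psi$. □

### 7.5 Proofs for Section 5

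*Proof of Theorem 5.1.* Normalize $a$. By (2.3) and (2.4),

$$T(\tau)=\frac{\widehat\psi^T(z+\widehat t\xi)}{\|\widehat\psi\|\sqrt{1+(\widehat\mu/\widehat\nu)^2}}.$$

Let $q(\tau)=\psi^0(\tau)/\|\psi^0(\tau)\|$, taken to be a fixed unit vector if $\psi^0(\tau)=0$. By independence, the variable

$$T^0(\tau)=\frac{q(\tau)^T(z+t_0\xi)}{\sqrt{1+t_0^2}}$$

is exactly standard normal. On $\mathcal A$, condition (R3) gives $\|\widehat\psi\|\ge\sqrt n/(2K)$. Proposition 2.1 bounds the numerator of $T$ by $n^{1/2+o(1)}$. Together with (3.1) and (7.7), these bounds give, with high probability,

$$\sup_\tau|T(\tau)-T^0(\tau)|+\sup_\tau\Big\|\frac{\widehat\psi(\tau)}{\|\widehat\psi(\tau)\|}-q(\tau)\Big\|\le n^{-c/2}.\tag{7.9}$$

The theorem follows. □

*Proof of Theorem 5.2.* Now $t_0\equiv0$, and $q(\cdot)$ is independent of $z$. Given $q(\cdot)$, the variables

$$M_z=\max_{\mathcal T_n}|q(\tau)^Tz|,\qquad M_w=\max_{\mathcal T_n}|q(\tau)^Tw|$$

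have the same continuous law. Denote its quantile function by $m(\cdot)$.

By (7.9), $\sup_{\mathcal T}|T|$ is within $n^{-c/2}$ of $M_z$ with high probability. On the same event, a union bound over $\mathcal T_n$ shows that the simulated maximum is within $n^{-c/3}$ of $M_w$ with conditional probability at least $1-1/n$. Hence

$$m(1-\alpha-1/n)-n^{-c/3}\le\widehat c_\alpha\le m(1-\alpha+1/n)+n^{-c/3}$$

with high probability. By Lemma 4(c), shifting a threshold by $2n^{-c/3}$ changes the conditional distribution function of $M_z$ by at most $Cn^{-c/3}\sqrt{\log(n+p)}=o(1)$. The coverage probability therefore tends to $1-\alpha$. □

*Proof of Corollary 5.3.* By (2.2), $\|X^T\widehat\psi(\tau)\|_\infty\le n\lambda$. Thus $|\widehat\mu|\le n\lambda\|\Sigma^{-1}a\|_1$, and (a) follows from (7.7) and (R3).

For (b), the substitution changes $\widehat\mu$, and hence the numerator of $T$, by at most

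$$n\lambda\|\widehat d-\Sigma^{-1}a\|_1\le n^{1/2-\gamma}.$$

It changes $a^T\Sigma^{-1}a=1$ by at most $n^{-\gamma}$. So (7.9) still holds with a smaller exponent, and both preceding proofs apply. □
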